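\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bC}{\mathbf C}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Lift}{\texttt{Lift}}
\newcommand{\Solve}{\texttt{Solve}}
\newcommand{\Refine}{\texttt{Refine}}
\newcommand{\Alg}{\texttt{FedLinRec}}

\title{The Regret--Memory Trade-off for Asynchronous Federated Contextual Linear Bandits}
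\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous federated contextual linear bandits in which $M$ agents share a server that holds only $S$ bits. Optimistic algorithms reach $\tilde O(d\sqrt T)$ regret by passing a $d\times d$ covariance matrix, about $d^2\log T$ bits, through the server. We determine the price of using less. For arbitrary oblivious contexts and horizons $T\le\exp(d^{1/6})$, shrinking the server by a factor $L^2$ multiplies the minimax regret by $\exp(\tilde\Theta(L))$, until a trivial bound takes over. Here $\tilde\Theta$ hides powers of $\log d$. The upper bound comes from a new algorithm, \Alg, which has regret $d^{O(L)}\sqrt T$ and uses $O(d^2\log T\log\log T/L^2)$ bits. At long horizons it attains regret $T^{1/2+o(1)}$ with $\tilde O(d^{11/6})$ bits and no assumption on the spectrum of the contexts. The lower bound shows that with $c\,d^2\log T/L^2$ bits and $T\ge d^{CL}$, a group of $2^L$ agents does essentially no better than if its members never communicated.
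\end{abstract}

\section{Introduction}
In a contextual linear bandit, a learner repeatedly chooses among actions described by $d$-dimensional vectors and observes a noisy linear reward \citep{abe1999,auer2002,abbasi2011}. In the federated version, the $T$ rounds are spread over $M$ agents who can talk only to a server \citep{wang2020,li2022}. Agents who learn alone incur a total regret of order $d\sqrt{MT}$. \citet{he2022} showed that their algorithm \texttt{FedLinUCB} recovers the centralized rate $\tilde O(d\sqrt T)$ with $\tilde O(dM^2)$ messages, for any order of participation and any contexts.

However, each of those messages is a $d\times d$ matrix, and so is the state of the server. In high dimension this is the main cost, and two remedies are known. One can sketch the matrix \citep{kuzborskij2019,yang2026}, but the regret bound then depends on the spectral tail of the contexts and can be linear in $T$. One can also keep only a parameter vector and update it by gradient descent, but the resulting bound is of order $T^{3/4}$ \citep{foster2020a,foster2020b}. This leaves a basic question. Is the covariance matrix needed for $\sqrt T$ regret, and what is the best regret that a smaller state allows?

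In this work we answer the question up to a polylogarithmic factor in the exponent. If the server holds $S$ bits, the minimax regret is
\[
\sqrt T\cdot\exp\Big(\tilde\Theta\Big(1+\min\Big\{\sqrt{\frac{d^2\log T}{S}},\ \log M,\ \log T\Big\}\Big)\Big).
\]
The ratio $d^2\log T/S$ is the factor by which the covariance matrix has been compressed. The price of compression is therefore exponential, but only in the \emph{square root} of that factor.

The square root is the difficult part of both bounds. A natural way to save memory is to split the coordinates into $L$ blocks and recurse. This costs a factor exponential in $L$ and saves only a factor $L$. Our algorithm recurses on the dimension and on the numerical precision together, which saves a factor $L^2$ at depth $2L$. For the lower bound, we hide the parameter behind $L$ levels of random subspaces. An argument that lets the learner spend all $S$ bits against each level is too weak. We instead replace the subspaces at unpredictable times, which forces the learner to divide its memory among the levels.

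\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*]
\item We design \Alg, which has regret $d^{O(L)}\sqrt T$ and a state of $O(d^2\log T\log\log T/L^2)$ bits (Theorem~\ref{thm:upper}). We know of no earlier algorithm that attains regret $T^{1/2+o(1)}$ for arbitrary contexts with $d^{2-\Omega(1)}$ bits.
\item We prove that every protocol with $c\,d^2\log T/L^2$ bits has regret $\Omega(d\sqrt{2^LT})$ (Theorem~\ref{thm:lower}). This holds even if the agents have unlimited memory and contact the server whenever they are active. The bound applies to states much larger than $d^2$ bits. It shows that the state of \texttt{FedLinUCB}, including its numerical precision, is within a factor $O((\log\log T)^2)$ of the smallest one that permits near-optimal regret.
\item Together the two bounds characterize the trade-off for all $M$ and $S$ (Corollary~\ref{cor:main}). Both also apply to a single learner that keeps $S$ bits between rounds.
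\end{itemize}
The exponents in the two bounds differ by a factor $O(\log d\sqrt{\log\log T})$, so the characterization is informative for horizons that are superpolynomial in $d$.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a subspace $V$, we let $P_V$ be the orthogonal projection onto $V$ and $V_\rho=\{v\in V:\|v\|\le\rho\}$. For $F\subseteq V$ we write $V\ominus F=V\cap F^\perp$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $d$ exceeds a sufficiently large absolute constant.

\section{Related Work}
Three lines of work are relevant: federated linear bandits, algorithms with a small state, and memory lower bounds.

\paragraph{Distributed/federated contextual linear bandits.}
\citet{wang2020} treated synchronous agents. \citet{li2022} and \citet{he2022} treated asynchronous agents, and \citet{min2023} extended the latter work to linear MDPs. These protocols exchange covariance matrices. For stochastic contexts with a known distribution, \citet{amani2023} showed that $\tilde O(dM)$ communication suffices. The lower bounds in this literature concern the number of messages or their total length. Ours concerns the size of the shared state and allows any number of messages.

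\paragraph{Algorithms with a small state.}
\citet{kuzborskij2019} applied matrix sketching to linear bandits, and \citet{yang2026} built the asynchronous federated algorithm \texttt{FSCLB} on a rank-$l$ sketch. In optimization, \citet{bzj2023} reduce the memory of cutting-plane methods by a factor $L$, at a cost exponential in $L$, by recursing over $L$ blocks of coordinates. Our recursion on the dimension follows their idea, although we cannot revisit past data. \citet{kelner2022} recurse over scales for a fixed objective with a clustered spectrum. Our reduction from bandits to regression combines known tools: the independent layers of \citet{auer2002}, the $\log\log T$ schedule and analysis of \citet{simchi2022}, and the reweighted spanners of \citet{zhu2022}.

\paragraph{Memory lower bounds.}
\citet{raz2016} proved that learning parities needs quadratic memory or exponentially many samples. Over the reals, \citet{dagan2019} proved quadratic space bounds for fitting a data set in one pass. For regression with isotropic Gaussian features, \citet{sharan2019} showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples. \citet{openai2026} improved this to $\Omega(d\log(1/\epsilon))$ for $O(d^2)$ bits. Like that work, our Lemma~\ref{lem:step} studies a learner that sees a random projection of the parameter and must summarize it. \citet{marsden2022}, \citet{blanchard2024} and \citet{yu2026} proved memory--query trade-offs for convex optimization and feasibility problems. The idea of random subspaces resampled on nested time scales appears in \citet{blanchard2024}. Those bounds use oracles that choose which constraint to reveal in response to a query, and they do not give regret bounds in our model.

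Table~\ref{tab} lists the closest regret guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Algorithm & State (bits) & Regret\\
\midrule
\texttt{FedLinUCB} \citep{he2022} & $d^2\log T$ & $\tilde O(d\sqrt T)$\\
\texttt{FSCLB} \citep{yang2026} & $ld\log T$ & $\tilde O((\sqrt d+\sqrt{M\varepsilon_l})\sqrt{lT})$\\
\citet{foster2020b} with gradient descent & $d\log T$ & $\tilde O(\sqrt d\,T^{3/4})$\\
\midrule
\Alg{} (Theorem~\ref{thm:upper}) & $d^2\log T\log\log T/L^2$ & $d^{O(L)}\sqrt T$\\
Any protocol (Theorem~\ref{thm:lower}) & $c\,d^2\log T/L^2$ & $\Omega(2^{L/2}d\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{State size and regret. For earlier algorithms we count $O(\log T)$ bits per stored number. The spectral tail $\varepsilon_l$ can grow linearly in $T$.}
\label{tab}
\end{table}

\section{Preliminaries}
\paragraph{Federated contextual linear bandits.}
In round $t\in[T]$, one agent $m_t\in[M]$ is active. It sees a decision set $D_t\subset\RR^d$, plays $x_t\in D_t$, and observes $r_t=\la x_t,\theta^*\ra+\eta_t$.

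\begin{assumption}\label{as}
The vector $\theta^*$ and all actions lie in the unit ball. The sets $D_t$ are finite, of any size. The sequence $(m_t,D_t)_{t\le T}$ is arbitrary but fixed in advance. The noises $\eta_t$ are independent, centered and $1$-sub-Gaussian.
\end{assumption}
Infinite decision sets can be replaced by $1/T$-nets. Unlike the analysis of \texttt{FedLinUCB}, ours does not cover contexts that react to past actions.

\paragraph{Learning objective.}
The agents minimize the expectation of
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_{x\in D_t}\la x,\theta^*\ra-\la x_t,\theta^*\ra\Big).
\]

\paragraph{Communication model.}
Agents communicate only with the server, and only while they are active. The server holds a state in $\{0,1\}^S$, which the active agent may read and overwrite. Thus $S$ bounds the size of every message as well as the memory of the server. We do not limit the number of messages. The agents have unlimited private memory and computation, and they share a source of random numbers that is independent of the instance and the noise. We call this an \emph{$S$-bit protocol}. We write $\mathfrak R(d,M,T,S)$ for the minimax expected regret of $S$-bit protocols under Assumption~\ref{as}.

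\section{The Proposed Algorithm}\label{sec:alg}
The core of \Alg{} is a recursive method for online regression. Given an integer $L\ge1$, set
\[
k=\lceil d/L\rceil,\quad \Gamma=T^{1/(2L)},\quad \rho_s=\Gamma^s/\sqrt T\ \ (0\le s\le L),\quad N(V,s)=2d^{54(s+\lceil\dim V/k\rceil)}.
\]
The procedure $\Solve(V,s)$ predicts well whenever the parameter lies in $V$ and has norm at most $\rho_s$. Its error is measured by $N(V,s)$. We have not tried to optimize the powers of $d$.

\paragraph{Filters.}
Each procedure below is a \emph{filter}. A filter starts at some round and reads one feature vector $x_t$, with $\|x_t\|\le1$, per round. It serves any number of \emph{channels}. A channel is a label sequence $y=(y_t)$, and we write $Xv$ for the sequence $(\la x_t,v\ra)$. For each channel the filter keeps some registers. These determine a predictor $w_t\in\RR^d$ before $x_t$ arrives.

The rest of the filter's state is its \emph{control}. The control depends on the features and on the filter's own randomness, and never on the channels that the filter serves. Every register update is linear in the labels and registers of the same channel, with coefficients set by the control. The result is rounded to a multiple of $T^{-30}$.

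The control may declare a round \emph{skipped}, and predictors change only at the end of skipped rounds. The \emph{residual} of a channel is the vector of the numbers $y_t-\la x_t,w_t\ra$ over the rounds that are not skipped. A filter may run another filter, with fresh randomness, on channels of its own choosing. It then skips every round that the subroutine skips. The \emph{zero filter} predicts $0$ and skips nothing.

\paragraph{Learning one block of coordinates.}
\Lift{} (Algorithm~\ref{alg:lift}) learns the component of the parameter in a small subspace $F$ and leaves the other components to a filter $\mathcal G$. It keeps an ellipsoid with center $z$ and shape matrix $\bC$. It cannot afford to store how $F$ interacts with the other coordinates. It therefore feeds synthetic channels, called \emph{probes}, to $\mathcal G$. As long as the probes have small residuals, every point of the ellipsoid predicts well. Large residuals reveal a direction along which the ellipsoid can be halved. Once some axis is very short, \Lift{} halts and reports an accurate measurement along that axis.

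\begin{algorithm}[t]
\caption{$\Lift(\mathcal G,N,F,\rho,A)$}\label{alg:lift}
\begin{algorithmic}[1]
\STATE Identify $F$ with $\RR^n$. Set $Q=d^{15}$, $p=\lceil120\log T\rceil$, $\bC\leftarrow\rho I$, and $z\leftarrow0$ in each channel
\WHILE{$\sigma_{\min}(\bC)\ge\rho/(4A)$}
\STATE Begin a \emph{batch}: $\hat H\leftarrow0\in\RR^{n\times n}$, and $\hat b\leftarrow0\in\RR^n$ in each channel
\FOR{\emph{epoch} $1,\dots,Q$}
\STATE Draw $\Omega\in\{\pm p^{-1/2}\}^{n\times p}$ and $i,j\in[n]$ uniformly and independently
\STATE Start a new copy of $\mathcal G$ on $y-Xz$ for each channel $y$, and on the probes $X\bC\Omega e_1,\dots,X\bC\Omega e_p$, $X\bC e_i$, $X\bC e_j$. For $y$, predict with $z$ plus the predictor of $\mathcal G$ for $y-Xz$
\STATE Let $\nu^2$ be the total squared residual of the first $p$ probes. Let $\phi_i,\phi_j,r$ be the residuals of $X\bC e_i$, $X\bC e_j$, $y-Xz$. Store only the running totals $\nu^2$, $\la\phi_i,\phi_j\ra$, $\la\phi_i,r\ra$, rounded to multiples of $T^{-30}$
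\STATE As soon as a round brings $\nu$ to $d^7N$ or more, stop the copy and declare that round skipped (it stays in the totals)
\STATE $\hat H_{ij}\leftarrow\hat H_{ij}+n^2\la\phi_i,\phi_j\ra/(Q\nu^2)$, rounded to a multiple of $d^{-20}$
\STATE $\hat b_i\leftarrow\hat b_i+n\la\phi_i,r\ra/(Q\nu^2)$
\ENDFOR
\STATE Let $\lambda$ be the top eigenvalue of $(\hat H+\hat H^\top)/2$ and $u$ a unit eigenvector for it
\STATE $z\leftarrow z+\bC u\,\la u,\hat b\ra/\max\{\lambda,1/(5d)\}$
\STATE $\bC\leftarrow\bC(I-uu^\top/2)$, with entries rounded to multiples of $\rho/(Ad^5)$
\ENDWHILE
\STATE Halt. Return a unit vector $g\in F$ minimizing $\|\bC^\top g\|$, and $\psi=\la g,z\ra$ in each channel
\end{algorithmic}
\end{algorithm}

\paragraph{The two-way recursion.}
\Refine{} (Algorithm~\ref{alg:solve}) calls \Solve{} in a \emph{smaller dimension} to collect accurate measurements along many random subspaces. These measurements pin down the parameter in all but $O(k)$ directions. It then calls \Solve{} at a \emph{smaller radius}. An outer \Lift{} on a random subspace $F_0$ takes care of the remaining directions. Outside the base case, every stored matrix has condition number at most $\Gamma d^{O(1)}$.

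\begin{algorithm}[t]
\caption{\Solve{} and \Refine, with $\rho=\rho_s$, $A=d^{11}\Gamma$ and $N=N(V,s)/d^{54}$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE \textbf{Filter} $\Solve(V,s)$:
\IF{$s=0$}
\STATE Run the zero filter
\ELSIF{$\dim V\le4k$}
\STATE Run $\Lift(\text{zero filter},2,V,\rho,\sqrt T)$
\ELSE
\STATE Draw a uniform $4k$-dimensional $F_0\subset V$ and run $\Lift(\Refine(V,F_0,s),d^{36}N,F_0,\rho,A)$
\ENDIF
\STATE If \Lift{} halts, continue as the zero filter
\medskip
\STATE \textbf{Filter} $\Refine(V,F_0,s)$:
\STATE Let $U=V\ominus F_0$, and set $w\leftarrow0$ in each channel (stored in an orthonormal basis of $U$)
\FOR{\emph{sweep} $1,\dots,d^{11}$}
\STATE $v\leftarrow0$ in each channel
\FOR{$d^6$ repetitions}
\STATE Draw a uniform $k$-dimensional $F\subset V$
\STATE Run $\Lift(\Solve(V\ominus F,s),N,F,\rho,A)$ on the given channels, using its predictors, until it returns $(g,\psi)$ \hfill\texttt{/* Smaller dimension */}
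\STATE $v\leftarrow v+(\psi-\la g,w\ra)\,g$
\ENDFOR
\STATE $w\leftarrow w+d^{-6}P_Uv$
\ENDFOR
\STATE Run $\Solve(V,s-1)$ on $y-Xw$, and add $w$ to its predictor \hfill\texttt{/* Smaller radius */}
\end{algorithmic}
\end{algorithm}

\paragraph{From regression to bandits.}
The analysis of \Solve{} needs features that are independent of its randomness. \Alg{} (Algorithm~\ref{alg:main}) therefore keeps $J=\lceil\log_2\log_2T\rceil$ independent copies of $\Solve(\RR^d,L)$, and copy $i-1$ chooses the actions from which copy $i$ learns. Set
\[
\gamma_i=T^{(1-2^{1-i})/2}\ \ (i\le J+1),\qquad \pi_i=\frac{\gamma_i}{J\sqrt T}\ \ (i\le J),\qquad \pi_{J+1}=1-\sum_{i\le J}\pi_i .
\]
Let $w_{t,i}$ be the predictor of copy $i$ in round $t$, and let $w_{t,0}=0$. Each copy is allotted $Cd^2\log T/L^2$ bits. A copy whose state does not fit is abandoned and predicts $0$ from then on.

\begin{algorithm}[t]
\caption{Federated recursive linear bandit (\Alg)}\label{alg:main}
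\begin{algorithmic}[1]
\FOR{round $t=1,\dots,T$}
\STATE Agent $m_t$ reads the $J$ copies from the server and receives $D_t$ \hfill\texttt{/* Download */}
\STATE Draw a layer $i=i_t$ from $(\pi_1,\dots,\pi_{J+1})$
\STATE Let $\hat x$ maximize $\la x,w_{t,i-1}\ra$ over $D_t$, and let $\hat\Delta_{t,i-1}(x)=\min\{2,\la\hat x-x,w_{t,i-1}\ra\}$
\STATE Choose $b_1,\dots,b_n\in D_t$ whose images under $x\mapsto x/(1+\gamma_i\hat\Delta_{t,i-1}(x))^{1/2}$ form a barycentric spanner of the image of $D_t$ (Lemma~\ref{lem:spanner})
\STATE Play $x_t=b_j$ with probability $q_j=1/\big(d(1+\gamma_i\hat\Delta_{t,i-1}(b_j))\big)$, and $x_t=\hat x$ otherwise
\STATE Feed $(x_t,r_t)$ to copy $i$ if $i\le J$, and $(0,0)$ to the other copies
\STATE Write the copies to the server \hfill\texttt{/* Upload */}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The agents keep no private state between rounds. An agent that is active for several consecutive rounds needs only one download and one upload.

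\section{Theoretical Results}\label{sec:results}
We begin with the guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
Let $L\ge1$ be an integer and let $2d^{108L}\le T\le\exp(d^{1/6})$. Under Assumption~\ref{as}, for every $M$, \Alg{} uses
\[
S=O\Big(\frac{d^2\log T\log\log T}{L^2}\Big)
\]
bits and satisfies $\EE[\Reg(T)]\le d^{CL}\sqrt T$.
\end{theorem}

\begin{remark}\label{rem:upper}
If $T<2d^{108L}$, the regret bound holds for every protocol, since $\Reg(T)\le2T$. At the other end, take $T=\lfloor\exp(d^{1/6})\rfloor$ and $L=\lceil d^{1/6}/\log^2d\rceil$. Then the regret is $T^{1/2+o(1)}$ and the state has $\tilde O(d^{11/6})$ bits, far less than one bit per entry of the covariance matrix.
\end{remark}

The next theorem, proved in Appendix~\ref{app:lower}, shows that the exponential dependence on $L$ is necessary.

\begin{theorem}\label{thm:lower}
Let $L$ be an integer with $1\le L\le d^{1/4}$. Suppose that $M\ge2^L$, $T\ge d^{CL}$ and
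\[
S\le\frac{c\,d^2\log T}{L^2}.
\]
Then for every $S$-bit protocol there is an instance satisfying Assumption~\ref{as} on which $\EE[\Reg(T)]\ge c\,d\sqrt{2^LT}$.
\end{theorem}

\begin{remark}
Independent copies of \texttt{OFUL} \citep{abbasi2011} have total regret $O(d\sqrt{MT}\log T)$. Taking $M=2^L$ shows that a server with $c\,d^2\log T/\log^2M$ bits improves on this by at most a logarithmic factor. For example, no sketch made of $O(ld)$ numbers with $O(\log T)$ bits each can give $2^L$ agents a worst-case speedup at such horizons when $L\le c\sqrt{d/l}$.

Next take $L=\Theta(\log\log T)$, and suppose that $T\ge d^{CL}$, $L\le d^{1/4}$ and $M\ge2^L$. Then regret $d\sqrt T\,\mathrm{polylog}(T)$ requires $\Omega(d^2\log T/(\log\log T)^2)$ bits. Finally, a single learner with $S$ bits of memory can be run as an $S$-bit protocol for any $M$, so the theorem applies to it too.
\end{remark}

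\begin{corollary}\label{cor:main}
Let $d^2\le T\le\exp(d^{1/6})$, let $M,S\ge1$, and set
\[
\Lambda=1+\min\Big\{\sqrt{\frac{d^2\log T}{S}},\ \log M,\ \frac{\log T}{\log d}\Big\}.
\]
Then
\[
c\,d\sqrt T\,e^{c\Lambda}\ \le\ \mathfrak R(d,M,T,S)\ \le\ \sqrt T\,e^{C\Lambda\log d\sqrt{\log\log T}}.
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $L=\lfloor c'(\Lambda-1)\rfloor$ for a small constant $c'$. If this $L$ is zero, use the single-agent bound $\Omega(d\sqrt T)$, which holds for $T\ge d^2$ \citep[Chapter~24]{lattimore2020}. For the upper bound, consider which term attains the minimum. For the first, apply Theorem~\ref{thm:upper} or Remark~\ref{rem:upper} with $L=\lceil C\Lambda\sqrt{\log\log T}\rceil$. For the second, run independent copies of \texttt{OFUL}. For the third, use $\Reg(T)\le2T$.
\end{proof}

\section{Overview of the Proof}\label{sec:proof}
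This section proves Theorem~\ref{thm:upper} from three lemmas whose proofs are in Appendix~\ref{app:missing}. We assume the hypotheses of the theorem. They give $N(\RR^d,L)\le T$, $L\log d\le\log T$ and $k\ge d^{5/6}$. Until Section~\ref{sec:regret}, the features form a fixed sequence.

A subroutine receives labels that contain its caller's estimation error, so a statistical model for the labels would be awkward. We work with a deterministic guarantee instead. Fix the control of a run, and model each rounding of a channel's registers as the addition of an arbitrary error of size at most $T^{-30}$. The registers, predictors and residual of the channel are then linear functions of its labels and errors jointly.

\begin{definition}
Let $\Theta\subset\RR^d$ contain $0$. A run of a filter is \emph{$(\Theta,N)$-accurate} if it skips at most $N$ rounds and the residual of $X\theta+\eta$ has norm at most $N$ for every $\theta\in\Theta$, every $\eta\in\RR^T$ with $\|\eta\|\le1$, and every choice of rounding errors.
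\end{definition}

Accuracy is a property of the control alone. For the analysis, we let each copy of a subroutine continue until it halts or the rounds end, even if its caller stops it earlier. Accuracy of this longer run implies accuracy of the part that is used.

\subsection{Analysis for the regression error}
\begin{lemma}[One block]\label{lem:lift}
Let $1\le N\le T$, $T^{-1/2}\le\rho\le1$ and $1\le A\le d^{11}T$. A run of $\Lift(\mathcal G,N,F,\rho,A)$ has at most $d^{17}$ epochs and satisfies $\|\bC\|\le2\rho$ throughout. Outside an event of probability at most $2d^{17}T^{-3}$, if every copy of $\mathcal G$ is $(\Theta,N)$-accurate, then the following hold.
\begin{enumerate}[label=(\alph*)]
\item The run is $(\Theta+F_\rho,\,d^{18}N)$-accurate.
\item Let $y=X(\theta+f)+\eta$ with $\theta\in\Theta$, $f\in F_\rho$ and $\|\eta\|\le1$. Then $\|\bC^{-1}(f-z)\|\le3$ at all times. If the run halts, then $|\psi-\la g,f\ra|\le\rho/A$.
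\item If $\Theta\supseteq F_{\rho/A}$, the run does not halt.
\end{enumerate}
\end{lemma}

The data decide which direction $g\in F$ is measured. The next lemma shows that a sweep nevertheless covers all of $U$.

\begin{lemma}[Coverage]\label{lem:cover}
Consider a run of $\Solve(V,s)$ with $s\ge1$ and $\dim V>4k$. For a completed sweep of any of its copies of $\Refine(V,F_0,s)$, let $G=\sum gg^\top$, summed over the $d^6$ returned directions. Outside an event of probability at most $2d^{34}T^{-3}$, every such $G$ satisfies $u^\top Gu\ge d^{-4}\|u\|^2$ for all $u\in U$.
\end{lemma}

Call a run of \Solve{} \emph{good} if the exceptional events of Lemmas~\ref{lem:lift} and~\ref{lem:cover} occur neither in it nor in any run nested inside it.

\begin{lemma}[Recursion]\label{lem:solve}
A run of $\Solve(V,s)$ is good with probability at least $1-N(V,s)T^{-3}$. A good run is $(V_{\rho_s},N(V,s))$-accurate.
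\end{lemma}
\begin{proof}
We use induction on $s+\lceil\dim V/k\rceil$. The zero filter is $(V_{1/\sqrt T},2)$-accurate, which settles the case $s=0$. Together with Lemma~\ref{lem:lift}(a) and (c), it also settles the case $\dim V\le4k$.

In the remaining case, let $\rho,A,N$ be as in Algorithm~\ref{alg:solve}. Note that $N=N(V\ominus F,s)=N(V,s-1)$. The run makes at most $2d^{51}$ calls to \Solve{} at the next depth, and at most $1+d^{34}$ calls to \Lift{} above those. Each call uses fresh randomness. The probability that the run is not good is therefore at most $(2d^{51}N+5d^{51})T^{-3}\le N(V,s)T^{-3}$.

Suppose the run is good. We claim that every copy of \Refine{} is $(\Theta,d^{36}N)$-accurate, where
\[
\Theta=\{\theta\in V_\rho:\|P_{F_0}\theta\|\le\rho/A\}.
\]
Take $y=X\theta+\eta$ with $\theta\in\Theta$ and $\|\eta\|\le1$. By the induction hypothesis and Lemma~\ref{lem:lift}, each of the at most $d^{17}$ calls to \Lift{} in the sweeps is $(V_\rho,d^{18}N)$-accurate. Each call that halts gives $|\psi-\la g,\theta\ra|\le\rho/A$. Hence a sweep changes $w$ to a vector $w'$ with
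\[
P_U\theta-w'=(I-d^{-6}P_UG)(P_U\theta-w)+\delta,\qquad\|\delta\|\le3\rho/A .
\]
Here $\delta$ has three parts, each of norm at most $\rho/A$. They come from $P_{F_0}\theta$, from the errors in $\psi$, and from rounding. By Lemma~\ref{lem:cover}, the restriction of $d^{-6}P_UG$ to $U$ is symmetric with spectrum in $[d^{-10},1]$. So after $a$ sweeps,
\begin{equation}\label{eq:sweep}
\|P_U\theta-w\|\le(1-d^{-10})^a\|\theta\|+3d^{10}\rho/A .
\end{equation}
For $a=d^{11}$ this gives $\|\theta-w\|\le5d^{10}\rho/A\le\rho_{s-1}$, since $e^{-d}\le1/A$. The final call $\Solve(V,s-1)$ therefore leaves a residual of norm at most $N$ on $y-Xw$. The total residual norm and the total number of skips are each at most $d^{17}d^{18}N+N\le d^{36}N$. This proves the claim.

Now $\Theta\supseteq(F_0)_{\rho/A}$ and $\Theta+(F_0)_\rho\supseteq V_\rho$. By Lemma~\ref{lem:lift}(a) and (c), the outer \Lift{} does not halt and is $(V_\rho,d^{54}N)$-accurate.
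\end{proof}

\subsection{Analysis for the size of the state}
\begin{lemma}[State size]\label{lem:memory}
In a good run of $\Solve(\RR^d,L)$ on one channel with $\|y\|\le T^2$, the state between rounds fits in $O(d^2\log T/L^2)$ bits.
\end{lemma}

We can now pass from bounded perturbations to random noise.

\begin{lemma}[Online regression]\label{lem:regression}
Let $y=X\theta^*+\eta$, where $\|\theta^*\|\le1$ and the $\eta_t$ are independent and centered with variance at most $1$. A copy of $\Solve(\RR^d,L)$ limited to $Cd^2\log T/L^2$ bits satisfies
\[
\EE\sum_{t=1}^T\min\{1,\la x_t,w_t-\theta^*\ra^2\}\le R:=d^{330L}.
\]
\end{lemma}
\begin{proof}
Write $N=N(\RR^d,L)$. The run is not good with probability at most $T^{-2}$, and $\PP(\|y\|>T^2)\le1/T$ by Markov's inequality. These two events contribute at most $2$ to the expectation. Outside them the copy is never abandoned, by Lemma~\ref{lem:memory}.

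Fix a good control, which is independent of $\eta$. Let $P$ be the linear map from labels to predictions on the unskipped rounds, without rounding errors. Accuracy gives $\|P\|\le N+1$. The predictor changes only at the end of at most $N$ fixed rounds, so $P$ has rank at most $(N+1)d$. Thus $\EE\|P\eta\|^2\le\|P\|_F^2\le d(N+1)^3$.

By linearity, the vector of errors $\la x_t,w_t-\theta^*\ra$ on the unskipped rounds equals $P\eta$ minus the residual of $X\theta^*$ under the actual rounding errors. That residual has norm at most $N$. Adding the skipped rounds, the expectation is at most $2+N+2N^2+2d(N+1)^3\le R$.
\end{proof}

\subsection{Analysis for regret upper bound}\label{sec:regret}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound on $S$ holds by construction. For every round $t$ and every layer $i$, define $b_j$ and $q_j$ as in Algorithm~\ref{alg:main}, whether or not $i_t=i$. For $i\le J$ put
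\[
\varepsilon_{t,i}^2=\sum_jq_j\min\{1,\la b_j,w_{t,i}-\theta^*\ra^2\}.
\]
Condition on the layers $(i_t)$, on the random numbers used to sample actions, and on the randomness and noise of copies $1,\dots,i-1$. The features fed to copy $i$ are then fixed, so Lemma~\ref{lem:regression} applies. It gives $\pi_i\sum_t\EE\varepsilon_{t,i}^2\le R$. Since $\gamma_{i+1}^2=\gamma_i\sqrt T$,
\begin{equation}\label{eq:eps}
\frac1T\sum_t\EE\varepsilon_{t,i}^2\le\frac{RJ}{\gamma_{i+1}^2}.
\end{equation}

Let $\Delta_t(x)\in[0,2]$ be the true gap of $x\in D_t$. Define $\kappa_{t,0}=2$ and
\[
\kappa_{t,i}=6d\,\varepsilon_{t,i}\sqrt{1+\gamma_i\kappa_{t,i-1}}+6d^2\gamma_i\varepsilon_{t,i}^2 .
\]
We show by induction on $i$ that, for all $x\in D_t$,
\begin{equation}\label{eq:gaps}
\hat\Delta_{t,i}(x)\le2\Delta_t(x)+\kappa_{t,i}\qquad\text{and}\qquad\Delta_t(x)\le2\hat\Delta_{t,i}(x)+\kappa_{t,i}.
\end{equation}
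Both inequalities are trivial when $\kappa_{t,i}\ge2$, and in particular for $i=0$. For $i\ge1$, write $v=w_{t,i}-\theta^*$. If $|\la b_j,v\ra|>1$ for some $j$, then $\varepsilon_{t,i}^2\ge q_j\ge1/(3d\gamma_i)$, so $\kappa_{t,i}\ge2$. Otherwise, the spanner property, the Cauchy--Schwarz inequality and the induction hypothesis give
\[
|\la x,v\ra|\le d\,\varepsilon_{t,i}\sqrt{1+\gamma_i\hat\Delta_{t,i-1}(x)}
\le d\,\varepsilon_{t,i}\sqrt{1+\gamma_i\kappa_{t,i-1}+2\gamma_i\Delta_t(x)}
\le\frac{\Delta_t(x)}2+\frac{\kappa_{t,i}}6 .
\]
Apply this to $x$, to the optimal action, and to the greedy action of $w_{t,i}$. It follows that $\max_{x'}\la x'-x,w_{t,i}\ra$ lies between $\Delta_t(x)/2-\kappa_{t,i}/3$ and $3\Delta_t(x)/2+\kappa_{t,i}/3$. Since $\Delta_t\le2$, this implies \eqref{eq:gaps}.

Let $u_i=\gamma_{i+1}T^{-1}\sum_t\EE\kappa_{t,i}$ and $B=d^2RJ$. Then $u_0=2$. By \eqref{eq:eps} and Cauchy--Schwarz, $u_i\le6\sqrt{B(1+u_{i-1})}+6B$. Hence $u_i\le48B$ for all $i\le J$.

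In layer $i$ we have $\sum_jq_j\hat\Delta_{t,i-1}(b_j)\le1/\gamma_i$. By \eqref{eq:gaps}, the expected gap of the action played there is at most $2/\gamma_i+\kappa_{t,i-1}$. Using $\gamma_{J+1}\ge\sqrt T/2$, we conclude that
\[
\EE[\Reg(T)]\le\sum_{i=1}^{J+1}\frac{\pi_iT}{\gamma_i}(2+u_{i-1})\le150B\sqrt T\le d^{CL}\sqrt T.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
We have shown that compressing the shared state of a federated linear bandit by a factor $L^2$ costs a factor $\exp(\tilde\Theta(L))$ in regret. Nearly the whole covariance matrix is needed for regret $\tilde O(d\sqrt T)$. Polynomially less suffices for regret $T^{1/2+o(1)}$ at long horizons.

Three questions remain. First, the base of the exponential lies between a constant and a power of $d$, and closing this gap would make the trade-off informative at polynomial horizons. Second, we do not know whether the square root survives when contexts react to past actions. Third, \Alg{} contacts the server whenever the active agent changes, and it would be useful to combine a small state with as few contacts as \texttt{FedLinUCB} makes.

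\appendix
\section{Further Discussions}
This appendix is informal, and no proof depends on it.

\paragraph{Where the square root comes from.}
An ellipsoid in $d/L$ dimensions whose axes differ by a factor of at most $T^{1/L}$ takes about $d^2\log T/L^3$ bits. Each recursive call of \Solve{} removes either $d/L$ dimensions or a $1/L$ fraction of the digits. At most $O(L)$ such ellipsoids are therefore alive at once, for a total of $d^2\log T/L^2$ bits.

The lower bound has the same exchange rate. Knowing $j$ bits about a hidden subspace of dimension $h\approx d/L$ is worth about $j/h^2$ digits of the parameter (Lemma~\ref{lem:step}). Learning all $\log T$ digits thus takes about $h^2\log T$ bits.

\paragraph{Why the replacement times are random.}
If the hidden subspaces were replaced on a known schedule, the learner could devote its whole memory to whichever level is about to change. We could then bound its progress over the $L$ levels only by $LS/h^2$ digits, which gives a cube root in place of the square root. In our instance, the state is written before the level to be replaced is drawn. The chain rule for mutual information then charges all levels to the same $S$ bits (Lemma~\ref{lem:budget}).

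\section{Missing Proofs in Section~\ref{sec:proof}}\label{app:missing}
\subsection{Proof for one block}
\begin{proof}[Proof of Lemma~\ref{lem:lift}]
\emph{Number of epochs.} Just before rounding, the updated matrix $\bC'=\bC(I-uu^\top/2)$ has $\sigma_{\min}(\bC')\ge\rho/(8A)$. Rounding changes it by at most $\rho/(Ad^4)$ in norm. The new matrix is therefore $\bC'(I+E)$ with $\|E\|\le8d^{-4}$, and each batch multiplies $|\det\bC|$ by at most $0.6$. A batch starts only if $|\det\bC|\ge(\rho/(4A))^n$. So there are at most $2d\log(4A)+1\le d^2$ batches and at most $d^{17}$ epochs. Also $\|\bC\|\le(1+8d^{-4})^{d^2}\rho\le2\rho$.

\emph{The exceptional event.} In a given epoch, let $\Phi$ be the matrix whose $a$th column is the residual of $X\bC e_a$ under the current copy of $\mathcal G$, computed without rounding errors. Its rows are independent of $(\Omega,i,j)$, because the control of $\mathcal G$ does not depend on its channels. By Lemma~\ref{lem:jl} and a union bound over the rows, with probability at least $1-T^{-3}$ we have
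\begin{equation}\label{eq:jl}
\tfrac12\|\Phi\|_F^2\le\|\Phi\Omega\|_F^2\le\tfrac32\|\Phi\|_F^2
\end{equation}
at every moment of the epoch, where $\Phi$ contains the rows seen so far.

For a completed epoch, let $H=\Phi^\top\Phi/\nu^2$, evaluated at its end. Replace $H$ by $0$ if its trace exceeds $4$ or if the epoch is not completed. The matrix $H$ is independent of $(i,j)$. Over the $Q$ epochs of a batch, define
\[
\bar H=\frac1Q\sum H,\qquad H'=\frac nQ\sum e_ie_i^\top H,\qquad H''=\frac{n^2}Q\sum e_ie_i^\top He_je_j^\top .
\]
Each entry of $H'-\bar H$ and of $H''-\bar H$ is an average of $Q$ martingale differences bounded by $8d^2$. By Azuma's inequality, it exceeds $d^{-5}$ in absolute value with probability at most $2e^{-d/128}$. Hence, with probability at least $1-T^{-3}$,
\begin{equation}\label{eq:azuma}
\|H'-\bar H\|\le d^{-4}\qquad\text{and}\qquad\|H''-\bar H\|\le d^{-4}.
\end{equation}
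The exceptional event is that \eqref{eq:jl} or \eqref{eq:azuma} fails somewhere. From now on, assume that it does not occur and that all copies of $\mathcal G$ are $(\Theta,N)$-accurate.

\emph{The probes.} Accuracy for the zero label sequence shows that rounding changes any residual by at most $N$. Thus $\nu$ differs from $\|\Phi\Omega\|_F$ by at most $\sqrt pN+1\le d^7N/100$. By \eqref{eq:jl},
\begin{equation}\label{eq:phi}
\|\Phi\|_F\le2d^7N\ \text{ as long as }\nu<d^7N,\qquad \nu/2\le\|\Phi\|_F\le2\nu\ \text{ at the end of an epoch.}
\end{equation}
So every completed epoch has $1/4\le\operatorname{tr}H\le4$.

At the end of an epoch, $\la\phi_i,\phi_j\ra$ differs from $\la\Phi e_i,\Phi e_j\ra$ by at most $5N\nu\le5d^{-7}\nu^2$. Including the rounding of the totals and of $\hat H$, a completed batch has $\|\hat H-H''\|\le7d^{-5}$. Therefore $\hat H_{\rm s}=(\hat H+\hat H^\top)/2$ satisfies $\|\hat H_{\rm s}-\bar H\|\le2d^{-4}$, and $\lambda\ge1/(4d)-2d^{-4}\ge1/(5d)$.

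\emph{Part (b).} Let $\zeta=\bC^{-1}(f-z)$. Initially $\|\zeta\|\le1$. Suppose $\|\zeta\|\le3$ at the start of a batch. Since $y-Xz=X\bC\zeta+(X\theta+\eta)$, linearity and the accuracy of $\mathcal G$ give, in every epoch of the batch,
\begin{equation}\label{eq:res}
r=\Phi\zeta+\xi\qquad\text{with}\qquad\|\xi\|\le N .
\end{equation}
At the end of an epoch, $\la\phi_i,r\ra$ therefore differs from $\la\Phi e_i,\Phi\zeta\ra$ by at most $9N\nu\le9d^{-7}\nu^2$. Including rounding, $\|\hat b-H'\zeta\|\le d^{-4}$. With \eqref{eq:azuma} this gives $\|\hat b-\hat H_{\rm s}\zeta\|\le10d^{-4}$, and hence
\[
\big|\la u,\hat b\ra/\lambda-\la u,\zeta\ra\big|\le50d^{-3}.
\]
Before rounding, the update replaces $\zeta$ by $(I+uu^\top)(\zeta-u\la u,\hat b\ra/\lambda)$. The component orthogonal to $u$ is unchanged, and the component along $u$ has size at most $100d^{-3}$. Rounding $z$ adds at most $(8A/\rho)\sqrt d\,T^{-30}\le d^{-3}$ to the norm. Rounding $\bC$ multiplies the norm by at most $1+9d^{-4}$. Over at most $d^2$ batches,
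\[
\|\zeta\|\le(1+9d^{-4})^{d^2}(1+101/d)\le3 .
\]
If the run halts, then $|\psi-\la g,f\ra|=|\la\bC^\top g,\zeta\ra|\le3\rho/(4A)$.

\emph{Part (a).} Each epoch skips at most $N+1$ rounds. By \eqref{eq:phi} and \eqref{eq:res}, the residual on its other rounds has norm at most $7d^7N$. Over $d^{17}$ epochs there are at most $d^{18}N$ skips, and the residual has norm at most $7d^{7+17/2}N\le d^{18}N$.

\emph{Part (c).} For $f\in F_{\rho/A}$, apply (b) with $\theta=-f$, $\eta=0$ and no rounding errors. Then $y=0$, so $z=0$ and $\|\bC^{-1}f\|\le3$. Hence $\sigma_{\min}(\bC)\ge\rho/(3A)$ at all times, and the loop never exits.
\end{proof}

\subsection{Proof for the coverage}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix a sweep, and regard the partial sum $G$ as an operator on $V$. Before a new subspace $F$ is drawn, let $K$ be spanned by eigenvectors for the $2k$ smallest eigenvalues of $G$. By Lemma~\ref{lem:subspace}, every unit vector $g\in F$ satisfies $\|P_Kg\|\ge d^{-2}$, except with probability $(17/d)^k\le T^{-3}$. Assume that this holds for every draw.

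If those $2k$ eigenvalues are all at most $1$, then $g^\top(I+G)^{-1}g\ge d^{-4}/2$. The new direction then raises $\log\det(I+G)$ by at least $d^{-4}/4$. This cannot happen $d^6$ times, because $\log\det(I+G)\le d\log(1+d^6)<d^2/4$. Eigenvalues only increase during the sweep. So the final $G$ satisfies $G\succeq P_{V\ominus K}$, where $K$ is now defined from the final $G$.

This final $K$ is determined by the sweep's own randomness and its starting round. It depends on $F_0$ only through the starting round, since the controls of the subroutines ignore their channels. Apply Lemma~\ref{lem:subspace} once for each of the $T$ possible starting rounds. Except with probability $T(17/d)^{2k}\le T^{-3}$, we get $\|P_{F_0}v\|\ge d^{-2}$ for all unit $v\in K$. This says that $\|P_UP_K\|^2\le1-d^{-4}$. Hence $u^\top Gu\ge\|P_{V\ominus K}u\|^2\ge d^{-4}\|u\|^2$ for $u\in U$.

There are at most $d^{17}\cdot d^{11}$ sweeps, each with $d^6+1$ exceptional events. A union bound finishes the proof.
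\end{proof}

\subsection{Proof for the size of the state}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
At any time the active procedures form a chain of length $O(L)$. Their loop counters take $O(L\log d)$ bits. Every random subspace, sign matrix and index is read from the shared randomness at an address given by these counters. So none of them, and none of the subspaces $V$, needs to be stored.

\emph{Matrices.} Each \Lift{} works in dimension at most $4k$. Since $\|\bC\|\le2\rho$, the matrix $\bC$ takes $O(k^2\log(Ad))$ bits. The entries of $\hat H$ are $O(d^2)$, so it takes $O(k^2\log d)$ bits. For $A=d^{11}\Gamma$, the sum is $O(k^2\log T/L)$, because $L\log d\le\log T$. Only the last \Lift{} in the chain can be a base case, and it takes $O(k^2\log T)$ bits. The total is $O(k^2\log T)=O(d^2\log T/L^2)$.

\emph{Registers.} Each \Lift{} adds $p+2$ channels, so there are $O(L\log T)$ channels. Each channel has $O(d)$ registers in each active procedure. Suppose that a channel entering a procedure has $\|y\|\le Y$, with $Y\ge1$. After division by $Y$, it is a channel with parameter $0$ and $\|\eta\|\le1$. Lemma~\ref{lem:lift}(b) then gives $\|z\|\le6Y$ and $|\psi|\le Y$, and \eqref{eq:sweep} gives $\|w\|\le Y$. By these bounds, \eqref{eq:phi} and \eqref{eq:res}, the vectors $v$ and $\hat b$ and all stored running totals are at most $T^{O(1)}Y$.

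The labels passed to a subroutine have norm at most $7\sqrt T\,Y$, and new probes have norm at most $2\sqrt{dT}$. Along the chain, every register is therefore at most $T^{O(L)}$ and takes $O(L\log T)$ bits. The registers use $O(L^3d\log^2T)$ bits in all. This is $O(d^2\log T/L^2)$, because $L^5\log T\le\log^6T\le d$.
\end{proof}

\section{Proof for Lower Bound}\label{app:lower}
We construct a random instance on which a typical agent learns almost nothing useful from the server. It suffices to bound the average regret for each fixed value of the protocol's randomness, so we assume that the protocol is deterministic. Set
\[
M_0=2^L,\quad \tau=\lfloor T/M_0\rfloor,\quad h=\lfloor d/(2500L)\rfloor,\quad n_0=\lfloor d/4\rfloor,\quad \sigma^2=\frac{n_0}{16\tau},\quad r_0=\frac1d .
\]
Since $L\le d^{1/4}$, we have $h^2\ge d$. In this appendix, ``distance'' means total variation distance, and $I(\cdot\,;\cdot)$ is mutual information in nats.

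\subsection{The hard instance}
Draw $\theta\sim\mathcal N(0,r_0^2I)$, and let the noise be standard Gaussian. Agents $1,\dots,M_0$ are active in turn for $\tau$ rounds each. Any leftover rounds have decision set $\{0\}$. Let $Z_m$ be the state of the server after agent $m$, and let $Z_0$ be the initial state.

\paragraph{Hidden subspaces.}
A \emph{block} is a uniformly random $h$-dimensional subspace of $\RR^d$, drawn independently of everything else. We maintain a stack of blocks divided into levels $1,\dots,L$, with level $1$ at the bottom. Each level consists of some \emph{passive} blocks with one \emph{active} block on top. Initially there are no passive blocks.

After agent $s$ finishes, draw $\ell_s\in[L]$ independently, with $\PP(\ell_s\le\ell)=2^{\ell-L}$. Remove the active block of level $\ell_s$ and everything above it. Add a new passive block to level $\ell_s$. Then add a new active block to each of the levels $\ell_s,\dots,L$.

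\paragraph{Decision sets.}
Let $V_m$ be the orthogonal complement of the span of the stack during the turn of agent $m$. If $\dim V_m<d/2$, its decision set is $\{0\}$. Otherwise draw $g_m\sim\mathcal N(0,I)$ and set
\[
\tilde\theta_m=P_{V_m}(\theta+\sigma g_m).
\]
Choose orthonormal vectors $u_1,\dots,u_{n_0}\in V_m\cap\tilde\theta_m^\perp$ as a function of $(V_m,\tilde\theta_m)$. In all of its rounds, agent $m$ has the decision set
\[
\Big\{n_0^{-1/2}\sum_ia_iu_i:\ a\in\{\pm1\}^{n_0}\Big\}.
\]
Two facts will be used repeatedly. The observations of agent $m$ depend on the stack and on $\theta$ only through $V_m$ and $P_{V_m}\theta$. Also, its mean rewards are determined by the numbers $\alpha_i=\la u_i,\theta\ra=-\sigma\la u_i,g_m\ra$.

\subsection{The effect of one message}
The next lemma concerns a sender who knows $\theta$ exactly, except for its component in a random subspace $K$. It says that, modulo a new random subspace, the sender's message reveals almost nothing about the fine digits of $\theta$.

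\begin{lemma}\label{lem:step}
Let $d/2\le n\le d$. Let $\theta,v\sim\mathcal N(0,I_n)$, and let $K,K'$ be uniform $h$-dimensional subspaces of $\RR^n$, all independent. Draw $Z$ from a distribution $W(\cdot\mid K,\theta)$ on a finite set, where $W$ is unchanged when a vector of $K$ is added to $\theta$. Fix a strictly positive distribution $Q$ on that set. Let $j$ be the least nonnegative integer with $W(Z\mid K,\theta)\le e^jQ(Z)$, and put $r=d^{-8}e^{-2j/h^2}$. Then
\[
\big(Z,j,K',P_{K'^\perp}\theta\big)\qquad\text{and}\qquad\big(Z,j,K',P_{K'^\perp}(\theta+rv)\big)
\]
are at distance at most $1/d$.
\end{lemma}

The proof uses the following estimate. It is a quantitative form of the Fourier argument that random projections of a measure gain regularity \citep{peres2000}. Let $\omega_n$ be the volume of the unit ball in $\RR^n$.

\begin{lemma}\label{lem:smooth}
Let $\varphi$ be supported in the unit ball of $\RR^n$, with $0\le\varphi\le H/\omega_n$ and $\int\varphi\le1$. Let $F$ be a uniform subspace of dimension $n-h\ge1$, and let $\varphi_F$ be the marginal density of $\varphi$ on $F$. For all $\Xi,t>0$,
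\[
\EE_F\sup_{v\in F_t}\|\varphi_F-\varphi_F(\cdot-v)\|_1\le C\,\Xi t+3\,(n/\Xi)^{h/2}H^{1/2}.
\]
\end{lemma}
\begin{proof}
Normalize the Fourier transform with the kernel $e^{-2\pi i\la x,\xi\ra}$. The transform of $\varphi_F$ is the restriction of $\hat\varphi$ to $F$. Put $E_F=\int_{\xi\in F,\,\|\xi\|>\Xi}|\hat\varphi|^2$. Polar coordinates and Plancherel's theorem give
\[
\EE_FE_F=\frac{(n-h)\,\omega_{n-h}}{n\,\omega_n}\int_{\xi\in\RR^n,\,\|\xi\|>\Xi}|\hat\varphi(\xi)|^2\|\xi\|^{-h}\,d\xi\le\frac{\omega_{n-h}}{\omega_n^2}\,\Xi^{-h}H .
\]
Since $\omega_{i-1}/\omega_i\le\sqrt i$, it follows that $\omega_{n-h}\EE_FE_F\le(n/\Xi)^hH$.

Fix a Schwartz function $\chi$ on $\RR$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. For a nonzero $v\in F$, define
\[
\varphi^{\rm lo}=\int\varphi_F\big(\cdot-sv/\|v\|\big)\,\Xi\,\chi(\Xi s)\,ds .
\]
Then $\|\varphi^{\rm lo}-\varphi^{\rm lo}(\cdot-v)\|_1\le\|\chi'\|_1\Xi\|v\|$ and $\|\varphi_F-\varphi^{\rm lo}\|_2^2\le E_F$. The function $\varphi_F-\varphi_F(\cdot-v)$ is supported on a set of volume at most $2\omega_{n-h}$. Applying Cauchy--Schwarz on that set,
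\[
\|\varphi_F-\varphi_F(\cdot-v)\|_1\le\|\chi'\|_1\Xi\|v\|+2\sqrt{2\omega_{n-h}E_F}.
\]
Take the supremum over $v$ and then the expectation over $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\epsilon=1/(10d)$. Let $\mu$ and $\mu_K$ be the uniform probability measures on the unit spheres of $\RR^n$ and $K$. Set $\Delta=\varrho u$, where $u\sim\mu_K$ and $\varrho\in[0,1]$ is independent with density $n\varrho^{n-1}$.

The pairs $(K,\theta)$ and $(K,\theta+\epsilon\Delta)$ are at distance at most $\epsilon/2$. We may therefore replace $\theta$ by $\theta+\epsilon\Delta$ in both experiments, at a total cost of $\epsilon$. The replacement does not change $W$. Now condition on $\theta$. Given $K$, the message $(Z,j)$ is independent of $\Delta$. It remains to compare $P_{K'^\perp}\Delta$ with $P_{K'^\perp}(\Delta+rv/\epsilon)$, given the message and $K'$.

Call a value $(z,j)$ \emph{rare} if its probability is less than $\epsilon2^{-j-1}Q(z)$. The rare values have total probability at most $\epsilon$. Fix a value that is not rare. Its probability given $K$ is at most $e^jQ(z)$. So the conditional law of $K$ has density at most $\beta=2e^{2j}/\epsilon$ with respect to the uniform law. By Jensen's inequality and Lemma~\ref{lem:bs}, every Borel subset $E$ of the sphere satisfies
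\[
\PP(u\in E\mid z,j)\le\big(\beta\,\EE_K\,\mu_K(E)^n\big)^{1/n}\le\big(\beta\,\mu(E)^h\big)^{1/n}.
\]
In particular, $u$ has a conditional density with respect to $\mu$. Let $H=(\beta\epsilon^{-n})^{1/h}$. The set on which this density exceeds $H$ has $\mu$-measure at most $1/H$, so it has conditional probability at most $\epsilon$. After we discard it, the conditional law of $\Delta$ has a density $\varphi$ as in Lemma~\ref{lem:smooth}.

Apply that lemma with $F=K'^\perp$, $t=r\|v\|/\epsilon$ and $\Xi=n(H/\epsilon^2)^{1/h}$. The second term of the bound equals $3\epsilon$. Since $h^2\ge n$, we have $\Xi\le2n\epsilon^{-3}e^{2j/h^2}$. The first term thus has expectation at most $Cd^{3/2}\epsilon^{-4}d^{-8}\le\epsilon$ over $v$. Distance is half the $L^1$ norm, so the contributions add up to at most $3\epsilon+2\epsilon\le1/d$.
\end{proof}

\subsection{Dividing the memory among the levels}
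Condition on the sequence $(\ell_s)$. During the turn of agent $s$, let $K_{s,\ell}$ be the active block of level $\ell$, and let $B_{s,\ell}$ be the span of the blocks below it. The block $K_{s,\ell}$ was drawn just after agent
\[
a(s,\ell)=\max\{s'<s:\ell_{s'}\le\ell\},
\]
where the maximum of the empty set is $0$.

Abbreviate these objects to $K$, $B$ and $a$. Let $W_{s,\ell}(\cdot\mid Z_a,B,K,\theta)$ be the law of $Z_s$ obtained by running agents $a+1,\dots,s$ from the state $Z_a$. This law averages over the blocks above $K$, the vectors $g_m$ and the noise. The stacks of all these agents span a space that contains $B+K$. So $W_{s,\ell}$ depends on $(B,K,\theta)$ only through $B+K$ and the projection of $\theta$ onto $(B+K)^\perp$.

Let $Q_{s,\ell}(\cdot\mid Z_a,B)$ be the average of two distributions on $\{0,1\}^S$: the uniform one, and the conditional law of $Z_s$ given $(Z_a,B)$. Let $j_{s,\ell}$ be the least nonnegative integer $j$ such that
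\[
W_{s,\ell}(Z_s\mid Z_a,B,K,\theta)\le e^jQ_{s,\ell}(Z_s\mid Z_a,B).
\]
The law of $j_{s,\ell}$ depends on the sequence of levels only through $\ell_1,\dots,\ell_{s-1}$.

\begin{lemma}\label{lem:budget}
For every $s$ and every sequence of levels, $\sum_{\ell=1}^L\EE j_{s,\ell}\le S+2Ld\log T$.
\end{lemma}
\begin{proof}
The negative part of a log-likelihood ratio has expectation at most $1$. Hence
\[
\EE j_{s,\ell}\le3+I(Z_s;K,\theta\mid Z_a,B)=3+I(Z_s;\theta\mid Z_a,B)+I(Z_s;K\mid Z_a,B,\theta).
\]

Given all blocks, all vectors $\tilde\theta_m$ and all rewards, the posterior of $\theta$ is Gaussian. Its precision matrix is at most $(r_0^{-2}+M_0\sigma^{-2}+T)I\preceq(r_0^{-2}+2T)I$. These data determine $(Z_s,Z_a,B)$. So the first information term is at most $\frac d2\log(1+2Tr_0^2)\le d\log T$.

For the second term, let $\mathcal H_\ell$ consist of $\theta$, the blocks below $K_{s,\ell}$, and the states $Z_{a(s,1)},\dots,Z_{a(s,\ell)}$. We have $a(s,1)\le\dots\le a(s,\ell)$, so $K_{s,\ell}$ is independent of $\mathcal H_\ell$. Conditioning on all of $\mathcal H_\ell$ can therefore only increase the second term. Moreover, $\mathcal H_{\ell+1}$ contains $\mathcal H_\ell$ and $K_{s,\ell}$. By the chain rule, $\sum_\ell I(Z_s;K_{s,\ell}\mid\mathcal H_\ell)$ is at most the entropy of $Z_s$, which is at most $S$.
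\end{proof}

Call a time $s<m$ \emph{relevant} to agent $m$ if $\ell_{s'}\ge\ell_s$ for all $s<s'<m$. Equivalently, the passive block added after agent $s$ is still in the stack of agent $m$. Let $s_1<\dots<s_q$ be the relevant times, and let $s_0=0$. Then $s_q=m-1$, and the stack of agent $m$ has $L+q$ blocks. For $i\in[q]$, define
\begin{equation}\label{eq:radii}
j_i=j_{s_i,\ell_{s_i}},\qquad r_i=r_{i-1}\,d^{-8}e^{-2j_i/h^2}.
\end{equation}

\begin{lemma}\label{lem:typical}
Let $m$ be uniform on $[M_0]$, and let the levels be random. Under the hypotheses of Theorem~\ref{thm:lower},
\[
\PP(q>1000L)\le0.002\qquad\text{and}\qquad\PP(r_q<\sigma d^{3/2})\le0.004 .
\]
\end{lemma}
\begin{proof}
Fix $s$ and $\ell$, and condition on $\ell_1,\dots,\ell_{s-1}$. We multiply the probability that $\ell_s=\ell$ by the expected number of agents to which $s$ is then relevant. For $\ell\ge2$, the product is at most $\PP(\ell_s=\ell)/\PP(\ell_s<\ell)=1$. For $\ell=1$, it is at most $2^{1-L}M_0=2$. Sum over $s$ and $\ell$, and divide by $M_0$. With Lemma~\ref{lem:budget}, this gives
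\[
\EE q\le2L\qquad\text{and}\qquad\EE\sum_{i\le q}j_i\le2(S+2Ld\log T).
\]
For a small enough $c$ and a large enough $C$ in the theorem,
\[
\EE\log\frac{r_0}{r_q}\le16L\log d+\frac{4(S+2Ld\log T)}{h^2}\le\frac{\log T}{1000},
\]
where we used $L^3/d\le d^{-1/4}$. Also $\sigma^2\le dM_0/T$, so $r_0T^{-1/4}\ge\sigma d^{3/2}$. Both claims now follow from Markov's inequality.
\end{proof}

\subsection{A hybrid argument}
\begin{lemma}\label{lem:hybrid}
Fix $m$ and a sequence of levels with $q\le1000L$. The law of $(g_m,Z_{m-1},V_m,\tilde\theta_m)$ is within distance
\[
(2q+1)/d+\PP(r_q<\sigma d^{3/2})
\]
of a law under which $g_m\sim\mathcal N(0,I)$ is independent of the other three entries.
\end{lemma}
\begin{proof}
We have $(L+q)h\le d/2$, so $\dim V_m\ge d/2$. Write $K_i,B_i,W_i,Q_i$ for the objects with index $(s_i,\ell_{s_i})$, and set $B_{q+1}=V_m^\perp$. By the definition of relevance, $a(s_i,\ell_{s_i})=s_{i-1}$.

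After agent $s_i$, the block $K_i$ and all blocks above it are removed for good. The space $B_{i+1}$ is the sum of $B_i$, the new passive block $K_i'$, and a fixed number of other new blocks. The real process is thus a chain of $q$ stages. Stage $i$ draws a fresh block $K_i$, samples $Z_{s_i}$ from $W_i(\cdot\mid Z_{s_{i-1}},B_i,K_i,\theta)$, computes $j_i$ and $r_i$, and extends $B_i$ to $B_{i+1}$.

Let $v_0,\dots,v_q$ be independent standard Gaussian vectors. For $0\le b\le q$, \emph{hybrid $b$} runs the same chain, with the same functions $W_i$ and $Q_i$, but stage $i$ uses a parameter $\theta_i$ defined by
\[
\theta_0=0,\qquad\theta_{i+1}=\begin{cases}\theta_i+r_iv_i&\text{if }i\le b,\\ \theta_i&\text{if }i>b.\end{cases}
\]
Its output is $(Z_{m-1},V_m,r_q,P_{V_m}\theta_{q+1})$. Hybrid $0$ is the real process.

To compare hybrids $i-1$ and $i$, condition on $(\theta_{i-1},Z_{s_{i-1}},B_i,r_{i-1})$. In both, $\theta_i\sim\mathcal N(\theta_{i-1},r_{i-1}^2I)$. In both, the output is the same randomized function of
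\[
\big(Z_{s_i},\ j_i,\ B_i+K_i',\ P_{(B_i+K_i')^\perp}\theta_{i+1}\big).
\]
The projections of $K_i$ and $K_i'$ onto $B_i^\perp$ are independent uniform $h$-dimensional subspaces of $B_i^\perp$. After translating and rescaling, Lemma~\ref{lem:step} applies in $B_i^\perp$. It shows that the two outputs are at distance at most $1/d$. So hybrids $0$ and $q$ are at distance at most $q/d$.

In hybrid $q$, we have $\tilde\theta_m=P_{V_m}(\theta_q+r_qv_q+\sigma g_m)$, and $v_q$ is independent of $(\theta_q,r_q,Z_{m-1},V_m,g_m)$. Deleting the term $\sigma g_m$ makes $g_m$ independent of the other entries. The deletion changes the law by at most
\[
\EE\min\{1,\sigma\|g_m\|/(2r_q)\}\le1/d+\PP_{\text{hybrid }q}(r_q<\sigma d^{3/2}).
\]
The last probability exceeds its value in the real process by at most $q/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the pairs $(t,i)$, where $t$ is a round of agent $m$ and $i\in[n_0]$. Let $Y_m$ be the fraction of them for which $|\alpha_i|\ge\sigma$ and the sign $a_i$ played in round $t$ differs from the sign of $\alpha_i$. Set $Y_m=0$ if the decision set is $\{0\}$. Each such pair costs at least $2\sigma/\sqrt{n_0}$, so
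\[
\Reg(T)\ge\tfrac12n_0\sqrt\tau\sum_{m=1}^{M_0}Y_m .
\]

Suppose first that $g_m$ is independent of $(Z_{m-1},V_m,\tilde\theta_m)$. Given these three, the numbers $\alpha_i=-\sigma\la u_i,g_m\ra$ are independent $\mathcal N(0,\sigma^2)$ variables. We use the standard hypercube argument. With probability at least $1/4$, we have $\sigma\le|\alpha_i|\le2\sigma$. In that case, flipping the sign of $\alpha_i$ changes the law of the agent's observations by a Kullback--Leibler divergence of $2\tau\alpha_i^2/n_0\le1/2$. By Pinsker's inequality, the agent plays the wrong sign with probability at least $1/4$ in each round. Hence $\EE Y_m\ge1/16$.

Since $Y_m\in[0,1]$, Lemmas~\ref{lem:typical} and~\ref{lem:hybrid} show that in the real process
\[
\frac1{M_0}\sum_m\EE Y_m\ge\frac1{16}-0.002-0.004-\frac{2000L+1}d\ge\frac1{32}.
\]
Finally, $\PP(\|\theta\|>1)\le1/d$ by Markov's inequality. So the expectation of $M_0^{-1}\sum_mY_m$ restricted to the event $\|\theta\|\le1$ is at least $1/40$. The parameter and the decision sets are drawn independently of the actions and the noise. Averaging over the protocol's randomness, some fixed instance with $\|\theta\|\le1$ therefore has
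\[
\EE[\Reg(T)]\ge\frac{n_0\sqrt\tau M_0}{80}\ge c\,d\sqrt{2^LT}.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}[\citealp{achlioptas2003}]\label{lem:jl}
If $\Omega$ is uniform on $\{\pm p^{-1/2}\}^{n\times p}$ and $\phi\in\RR^n$ is fixed, then $\frac12\|\phi\|^2\le\|\Omega^\top\phi\|^2\le\frac32\|\phi\|^2$ with probability at least $1-2e^{-p/24}$.
\end{lemma}

\begin{lemma}[\citealp{awerbuch2008}]\label{lem:spanner}
Every finite set $D\subset\RR^d$ contains a \emph{barycentric spanner}: at most $d$ vectors such that every element of $D$ is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}

\begin{lemma}\label{lem:subspace}
Let $2a<n\le d$. Let $K$ and $F$ be subspaces of $\RR^n$ of dimensions $a$ and $2a$, one of them fixed and the other uniformly random. With probability at least $1-(17/d)^a$, every unit vector $v\in K$ satisfies $\|P_Fv\|\ge d^{-2}$.
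\end{lemma}
\begin{proof}
By rotation invariance we may take $K$ to be fixed. For a fixed unit vector $v$ and $\beta<1$, we have $\PP(\|P_Fv\|^2\le2a\beta/n)\le(e\beta)^a$ \citep[Lemma~2.2]{dasgupta2003}. Thus $\PP(\|P_Fv\|\le2d^{-2})\le(2ed^{-3})^a$. Take a union bound over a $d^{-2}$-net of the unit sphere of $K$ with at most $(3d^2)^a$ points.
\end{proof}

\begin{lemma}[\citealp{busemann1960,grinberg1991}; for Borel sets, \citealp{gardner2007}]\label{lem:bs}
Let $1\le h<n$, let $K$ be a uniform $h$-dimensional subspace of $\RR^n$, and let $D\subset\RR^n$ be a bounded Borel set. Then
\[
\EE_K\Big(\frac{\mathrm{vol}_h(D\cap K)}{\omega_h}\Big)^n\le\Big(\frac{\mathrm{vol}_n(D)}{\omega_n}\Big)^h .
\]
Taking $D=\{tu:u\in E,\ 0<t\le1\}$ gives $\EE_K\,\mu_K(E)^n\le\mu(E)^h$ for every Borel subset $E$ of the unit sphere.
\end{lemma}

\end{document}
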